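\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{{\mathbb R}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\conv}{\operatorname{co}}
\newcommand{\demo}{\hfill$\triangleleft$}

\title{\bf On the Construction of Nearly Maximal Convex Safe Controllable Regions for Linear and Weakly Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

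\begin{document}
\maketitle

\begin{abstract}
This paper deals with the construction of convex in-block controllable (IBC) regions, in which any interior state can be steered to any other through the interior, with a common bound on the inputs. Helwa and Schoellig constructed IBC polytopes for controllable linear systems under a geometric condition that requires at least half as many inputs as states. We give an algorithm for every controllable linear system, and for every perturbation of it whose $C^{1,1}$ norm $\eta$ is below an explicit threshold. The state and input constraints may be any compact convex neighborhood of the origin. The resulting region is convex and exactly IBC. Its dilation by $1+O(\eta+1/k)$ contains every IBC region that respects the constraints, where $k$ is a resolution parameter and the constant depends on the linear part and the constraints. Hence, at an equilibrium of a $C^{1,1}$ system with controllable linearization, constraints scaled by a small $\delta$ admit a convex IBC region that is maximal up to a factor $1+O(\delta)$. We show that this order is optimal, and that small-time local controllability cannot replace controllability of the linearization. We also determine when polytopes suffice. For linear systems, the condition of Helwa and Schoellig is necessary. A controllable linearization with $n$ states and $m$ inputs guarantees an IBC polytope for all higher-order terms exactly when $m\ge n-1$. Finally, we apply the results to two robotic models that have no IBC polytope.
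\end{abstract}

\section{Introduction}

In this paper, we construct convex regions of the state space on which a control system is in-block controllable (IBC). On such a region, any interior state can be driven to any other without leaving the interior and without exceeding the actuator limits. Our regions are nearly as large as the constraints permit, and the system may contain small nonlinear terms.

The IBC property comes from hierarchical control \cite{CW98}, where each block of a decomposition of the state space is treated as a single state of a coarser model. It is also a natural safety requirement, since a system confined to an IBC region keeps its ability to maneuver. Sets of mutually accessible states with no requirement on their shape are classical \cite{CK00}. For planning, however, one wants the region to be convex. It can then be used as a constraint in a convex program, and it assigns a convex set of safe velocities to each position.

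Helwa and Caines \cite{HC14} characterized IBC for affine systems on simplicial polytopes. In \cite{HC15b}, they constructed IBC polytopes for systems with $n$ states and $m=n-1$ inputs. The closest work to ours is that of Helwa and Schoellig \cite{HS}. Their algorithm produces an IBC polytope for a controllable linear system whenever $\cO+\cB=\RR^n$, where $\cO$ is the space of possible equilibria and $\cB$ is the space of input directions. This condition forces $m\ge n/2$, and they leave the general case for future study. They also point out the practical interest of the largest IBC region within given constraints, but their polytope carries no size guarantee. They treat nonlinear robots through exact feedback linearization.

Other results relax the property itself. In \cite{HC15a}, regions that are IBC for linearized models yield approximate accessibility for a nonlinear system. In \cite{HC16}, the connecting trajectories may pass through a larger set. Methods for controlled invariant sets, such as \cite{Bl99,KHJ,ALOT,LJ}, address only forward time and do not give mutual accessibility. We know of no earlier construction of convex, exactly IBC regions for general nonlinear systems with controllable linearization.

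Our contributions are as follows. First, we remove the condition $\cO+\cB=\RR^n$ and allow a nonlinear remainder of small $C^{1,1}$ norm $\eta$. For any compact convex constraint set with the origin in its interior, Algorithm~\ref{alg} gives a convex IBC region whose dilation by $1+O(\eta+1/k)$ contains all other IBC regions, convex or not (Theorem~\ref{thm:main}). Second, we deduce that near an equilibrium with controllable linearization, a $C^{1,1}$ system has convex IBC regions that are maximal up to $1+O(\delta)$ under constraints scaled by $\delta$ (Corollary~\ref{cor:local}). Two examples show that this order cannot be improved, and that small-time local controllability is not enough. Third, we identify the linear parts for which polytopes can be used (Theorem~\ref{thm:shapes}). For linear systems, the theorem of \cite{HS} already covers every case in which an IBC polytope exists. For $m\le n-2$, an arbitrarily small quadratic term can destroy all IBC polytopes. Thus, both of our extensions require regions that are not polytopes.

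We borrow several ideas. Polyak \cite{Po01,Po04} showed that a regular $C^{1,1}$ map sends a small ball of a Hilbert space to a convex set, because the curvature of the ball absorbs the second-order error of the map. Our convexity proof adapts his argument. The new element is a shift-invariant constraint that supplies curvature locally in time, at a cost of only $O(\eta)$ in size, however long the time horizon is. Periodic signals have been used to parametrize invariant sets and terminal constraints of discrete-time linear systems \cite{ALOT,KLA}. The use of recurrence to prove controllability goes back to Lobry \cite{Lo74}, and steering near a reference trajectory by linearization is standard \cite{Co07}.

Section~\ref{sec:back} collects some background, and Section~\ref{sec:IBC} defines IBC and derives a necessary condition. Section~\ref{sec:construct} contains the algorithm, the proof of its soundness, and the limits of what can be achieved. Section~\ref{sec:rob} treats two robotic models, and Section~\ref{sec:con} concludes. One proof is completed in the appendix.

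\emph{Notation:} The interior and convex hull of a set $K$ are $K^\circ$ and $\conv K$. We write $x\cdot y$ for the inner product, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For $z=(x,u)\in\RR^{n+m}$, we set $\Pi z:=x$. A map is $C^{1,1}$ if its derivative is Lipschitz.

\section{Background}\label{sec:back}

A \emph{region} is a nonempty compact set that equals the closure of its interior. A \emph{convex body} is a convex region. Polytopes are full-dimensional unless stated otherwise. If $Z$ is a convex body with $0\in Z^\circ$, its \emph{gauge} is $g(z):=\inf\{\lambda>0:z\in\lambda Z\}$. This function is convex and positively homogeneous, with $Z=\{g\le1\}$ and $Z^\circ=\{g<1\}$. For a convex body $X$ and a vector $\nu\ne0$, we denote by $X(\nu)$ the face of $X$ on which $\nu\cdot x$ is maximal.

We will work with functions of period $k$, where $k\ge2$ is an integer. Let $|t|_k$ be the distance from $t$ to $k\mathbb Z$, and let $*$ denote convolution over one period. The weight $w(t):=(1+|t|_k)^{-2}$ satisfies
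\begin{equation}\label{eq:w}
w(t-s)\ge w(t)w(s),\qquad \int_0^k w\le2,\qquad w*w\le16w,
\end{equation}
and
\begin{equation}\label{eq:w2}
w(s)\ge\tfrac14,\qquad w(t-s)\le4w(t)\qquad\text{for } s\in[0,1].
\end{equation}
For the last inequality in \eqref{eq:w}, note that one of $|s|_k$, $|t-s|_k$ is at least $|t|_k/2$, so that $w(s)w(t-s)\le4w(t)(w(s)+w(t-s))$. The other inequalities are immediate.

\begin{lemma}\label{lem:gron}
Let $a,d$ be continuous, nonnegative and $k$-periodic. Suppose that $a(t-s)\le4a(t)$ for all $t$ and all $s\in[0,1]$, and that $d(t)\le a(t)+\frac18\int_0^1d(t-s)\,ds$ for all $t$. Then $d\le2a$.
\end{lemma}
\begin{proof}
By adding an arbitrarily small constant to $a$, we may assume $a>0$. Then $S:=\max d/a$ satisfies $S\le1+S/2$.
\end{proof}

We also use the Jackson kernel \cite{DL93}
\[
J(t):=j_k\left(\frac{\sin(\pi kt)}{\sin(\pi t/k)}\right)^4,
\]
where $j_k$ is chosen so that $\int_0^kJ=1$. It is a nonnegative trigonometric polynomial of period $k$ and degree $2k^2-2$. The quotient in parentheses is at least $2k^2/\pi$ for $|t|\le1/(2k)$, and its modulus never exceeds $k^2\min\{1,(2k|t|_k)^{-1}\}$. Hence $j_k\le(\pi/2)^4k^{-7}$, and
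\begin{equation}\label{eq:J}
J(t)\le7k\min\{1,(2k|t|_k)^{-4}\},\qquad\int_0^k|t|_k\,J(t)\,dt\le\frac4k .
\end{equation}

\section{In-Block Controllability}\label{sec:IBC}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x,u)=Ax+Bu+r(x,u),\qquad x\in\RR^n,\quad u\in\RR^m,
\end{equation}
where $r$ is $C^1$ and $\operatorname{rank}B=m\ge1$, together with its linear part
\begin{equation}\label{eq:lin}
\dot x=Ax+Bu.
\end{equation}
An affine system takes the form \eqref{eq:lin} when the origin is moved to an equilibrium. Let $F:=[A\ \ B]$, $\cB:=\operatorname{Im}B$ and $\cO:=\{x:Ax\in\cB\}$, and let $Q$ be the orthogonal projection onto $\cB^\perp$. A \emph{trajectory} is a pair $z=(x,u)$, with $u$ measurable and locally bounded and $x$ locally absolutely continuous, that satisfies the differential equation almost everywhere. Given a compact constraint set $Z\subset\RR^{n+m}$ in the domain of $f$, a trajectory is \emph{admissible} if $z(t)\in Z$ for almost all $t$.

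\begin{definition}[IBC]
A region $X\subset\RR^n$ is \emph{IBC under $Z$} for a system if, for all $x,y\in X^\circ$, some admissible trajectory goes from $x$ to $y$ in finite time while its state stays in $X^\circ$. The region is \emph{IBC} if it is IBC under some compact $Z$.
\end{definition}

For affine systems on polytopes, the second notion is that of \cite{HC14,HS}, as one sees by taking $Z=X\times\{\|u\|\le M\}$. By repeating a round trip between two distinct points, we obtain the following property of a region $X$ that is IBC under $Z$:
\begin{itemize}
\item[(P)] every point of $X^\circ$ is the state at time $0$ of an admissible trajectory on $\RR$ whose state stays in $X^\circ$.
\end{itemize}
This has a rigid consequence at the boundary. It is a two-sided counterpart of the invariance condition in \cite[Theorem~7]{LJ}.

\begin{lemma}\label{lem:tan}
Let $X$ be a convex IBC region for \eqref{eq:sys}.
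\begin{enumerate}[(i)]
\item If $\nu\neq0$ and $\nu\cdot f(x,u)=\psi(x)$ does not depend on $u$, then $\psi=0$ on $X(\nu)$.
\item Suppose that $X$ is a polytope and $f(x,u)=f_0(x)+Bu$. If $x\in X$ and $Qx$ is a vertex of $QX$, then $Qf_0(x)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose that $\psi(\bar x)\ne0$ for some $\bar x\in X(\nu)$. Admissible velocities are bounded. Hence there is $\tau>0$ such that, for all $y\in X^\circ$ near $\bar x$, the trajectory through $y$ given by (P) satisfies $|\psi(x(t))-\psi(\bar x)|\le|\psi(\bar x)|/2$ for $|t|\le\tau$. At one of the times $\pm\tau$, we then have $\nu\cdot x(t)\ge\nu\cdot y+\tau|\psi(\bar x)|/2$. Letting $y\to\bar x$ contradicts the maximality of $\nu\cdot\bar x$.

(ii) The vectors $\nu\in\cB^\perp$ with $x\in X(\nu)$ are the outer normals of $QX$ at a vertex, so they span $\cB^\perp$. By (i), each is orthogonal to $f_0(x)$.
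\end{proof}

\section{Construction of IBC Regions}\label{sec:construct}

\begin{problem}[Construction of Large Convex IBC Regions]
Given a controllable pair $(A,B)$ and a convex body $Z\subset\RR^{n+m}$ with $0\in Z^\circ$, construct a convex body $X$ that is IBC under $Z$ for \eqref{eq:sys}, such that a slight dilation of $X$ contains every region that is IBC under $Z$.
\end{problem}

Lemma~\ref{lem:tan} explains the difficulty. IBC imposes equalities on the boundary, so a modeling error cannot be covered by designing for \eqref{eq:lin} with a safety margin. We will meet these equalities by building $X$ out of periodic orbits of \eqref{eq:sys} itself. The main task is then to make the union of these orbits convex.

We measure the remainder by a number $\eta\ge0$ such that
\begin{equation}\label{eq:eta}
\|r(z)\|\le\eta,\qquad\|Dr(z)\|\le\eta,\qquad\|Dr(z)-Dr(z')\|\le\eta\|z-z'\|\qquad(z,z'\in Z).
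\end{equation}
Let $g$ be the gauge of $Z$, and choose $\rho,R>0$ with $\{\|z\|\le\rho\}\subset Z\subset\{\|z\|\le R\}$.

By controllability, there is a bounded, piecewise continuous function $\Lambda:\RR\to\RR^{(n+m)\times n}$ that vanishes outside $[-1,1]$, whose columns are trajectories of \eqref{eq:lin}, and which satisfies $\Pi\Lambda(0)=I$. For instance, for $t$ between $0$ and $\pm1$, its input part may be taken to be $-B^T\ee^{-A^Tt}W_\pm^{-1}$, where $W_\pm:=\int_0^{\pm1}\ee^{-As}BB^T\ee^{-A^Ts}ds$. Let $\kappa:=\sup\|\Lambda\|\ge1$. For bounded measurable $e:\RR\to\RR^n$, define
\[
(\Gamma e)(t):=\int_0^1\Lambda(s)e(t-s)\,ds.
\]
The function $\Gamma e$ is continuous, and $\Gamma$ commutes with time shifts. Since $\Pi\Lambda(0)=I$ and $\Pi\Lambda(1)=0$,
\begin{equation}\label{eq:Gamma}
\frac{d}{dt}\Pi\Gamma e=F\,\Gamma e+e,\qquad\|(\Gamma e)(t)\|\le\kappa\int_0^1\|e(t-s)\|\,ds.
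\end{equation}
Thus, a function $z:\RR\to Z$ is a trajectory of \eqref{eq:sys} if and only if $z-\Gamma r(z)$ is a trajectory of \eqref{eq:lin}.

The following constants depend only on $(A,B,Z)$:
\begin{equation}\label{eq:const}
\beta:=18\kappa,\qquad c:=\frac\beta\rho+16(R+\beta)^2,\qquad\eta_0:=\frac1{36\kappa c},\qquad k_0:=\max\{2,8\kappa\|F\|\}.
\end{equation}
Set $\varepsilon:=18\kappa c\eta$. If $\eta\le\eta_0$, then
\begin{equation}\label{eq:small}
\frac{\kappa\eta}\rho\le\varepsilon\le\frac12,\qquad 8\beta\kappa\eta\le\frac12,\qquad36\kappa\eta R^2\le1.
\end{equation}
In particular, $\kappa\eta\le1/8$ and $(\kappa+\kappa^2)\eta\le1/2$.

\begin{algorithm}[ht]
\caption{Construction of convex IBC regions}\label{alg}
\textbf{Given:} A controllable pair $(A,B)$, a convex body $Z$ with $0\in Z^\circ$, a remainder $r$ satisfying \eqref{eq:eta} with $\eta\le\eta_0$, and an integer $k\ge k_0$.\\
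\textbf{Objective:} A convex body $X$ that is IBC under $Z$ for \eqref{eq:sys}.\\
\textbf{Steps:}
\begin{enumerate}
\item Form the space $\cL$ of real trigonometric polynomials $\zeta(t)=\sum_{|j|\le2k^2}\hat\zeta_j\ee^{2\pi\mathrm ijt/k}$ that are trajectories of \eqref{eq:lin}, by solving the linear equations $(2\pi\mathrm ij/k)\Pi\hat\zeta_j=F\hat\zeta_j$.
\item Let $G_t(\zeta):=g(\zeta(t))+\varepsilon\,(w*\|\zeta\|^2)(t)$, and
$\cK:=\{\zeta\in\cL: G_t(\zeta)\le1-\varepsilon\text{ for all }t\}$.
\item For $\zeta\in\cK$, let $H(\zeta)$ be the limit of the iteration $z\leftarrow\zeta+\Gamma r(z)$ started at $z=\zeta$, and let $h(\zeta):=\Pi H(\zeta)(0)$.
\item Set $X:=h(\cK)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $(A,B)$ be controllable, and let $Z$ be a convex body with $0\in Z^\circ$. There is a constant $C$, depending only on $(A,B,Z)$, with the following property. For every $r$ satisfying \eqref{eq:eta} with $0\le\eta\le\eta_0$, and every integer $k\ge k_0$, Algorithm~\ref{alg} is well defined, and:
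\begin{enumerate}[(i)]
\item $X$ is a convex body, with $\{\|x\|\le1/(5c)\}\subset X\subset\Pi Z$;
\item $X$ is IBC under $Z$ for \eqref{eq:sys};
\item every region $Y$, convex or not, that is IBC under $Z$ for \eqref{eq:sys} or for \eqref{eq:lin} satisfies
\[
Y\subset\bigl(1+C(\eta+1/k)\bigr)X.
\]
\end{enumerate}
\end{theorem}

We keep these hypotheses until the end of the proof, and first check Step~3. The set $\cK$ is compact, convex and shift-invariant, and its elements take values in $Z$. If $\zeta\in\cK$ and $z$ takes values in $Z$, then
\begin{equation}\label{eq:inZ}
g\bigl(\zeta(t)+(\Gamma r(z))(t)\bigr)\le G_t(\zeta)+\kappa\eta/\rho\le G_t(\zeta)+\varepsilon\le1.
\end{equation}
So the iteration maps the continuous $k$-periodic $Z$-valued functions into themselves. In the supremum norm, it is a contraction with ratio $\kappa\eta\le1/8$. Its unique fixed point $H(\zeta)$ is an admissible periodic trajectory of \eqref{eq:sys}. The map $H$ is continuous, commutes with shifts, and satisfies $\|H(\zeta)-\zeta\|_\infty\le\kappa\eta$. In particular, $X$ is a compact subset of $\Pi Z$.

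The next two lemmas show that $h(\zeta)$ can be moved by a change of $\zeta$ concentrated near time $0$.

\begin{lemma}\label{lem:Psi}
There is a matrix function $\Psi$ with $n$ columns, all in $\cL$, such that $\Pi\Psi(0)=I$ and $\|\Psi(t)\|\le\beta w(t)$ for all $t$.
\end{lemma}
\begin{proof}
Extend $\Lambda$ periodically from $[-k/2,k/2)$, and let $\Psi_0:=J*\Lambda$. Its columns belong to $\cL$, and $\|\Psi_0\|\le\kappa$. If $|t|_k\ge2$ and $|s|\le1$, then $|t-s|_k\ge|t|_k/2$, and \eqref{eq:J} gives $J(t-s)\le|t|_k^{-4}$. For such $t$, we therefore have $\|\Psi_0(t)\|\le2\kappa|t|_k^{-4}$. The two bounds imply $\|\Psi_0(t)\|\le9\kappa w(t)$ for all $t$.

The function $\Pi\Lambda$ is Lipschitz with constant $\kappa\|F\|$. By \eqref{eq:J}, $\|\Pi\Psi_0(0)-I\|\le4\kappa\|F\|/k\le1/2$. We take $\Psi:=\Psi_0\,(\Pi\Psi_0(0))^{-1}$.
\end{proof}

\begin{lemma}\label{lem:open}
Let $\zeta\in\cK$ and $\sigma\in[0,1]$ satisfy $G_t(\zeta)+c\sigma w(t)\le1-\varepsilon$ for all $t$. If $\|x-h(\zeta)\|\le\sigma/2$, then $x=h(\zeta')$ for some $\zeta'\in\cK$ with $G_t(\zeta')\le G_t(\zeta)+c\sigma w(t)$ for all $t$.
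\end{lemma}
\begin{proof}
Let $\xi\in\RR^n$ with $\|\xi\|\le\sigma$. Pointwise in time, $g(\Psi\xi)\le\beta\sigma w/\rho$ and $\|\zeta+\Psi\xi\|^2\le\|\zeta\|^2+(R+\beta)^2\sigma w$. Since $w*w\le16w$ and $\varepsilon\le1$, we obtain
\[
G_t(\zeta+\Psi\xi)\le G_t(\zeta)+c\sigma w(t),
\]
and so $\zeta+\Psi\xi\in\cK$.

For two such vectors $\xi,\xi'$, let $z:=H(\zeta+\Psi\xi)$, $z':=H(\zeta+\Psi\xi')$ and $p:=\Gamma(r(z)-r(z'))$. Then $z-z'=\Psi(\xi-\xi')+p$. By \eqref{eq:w2} and \eqref{eq:Gamma},
\[
\|p(t)\|\le4\beta\kappa\eta\|\xi-\xi'\|w(t)+\kappa\eta\int_0^1\|p(t-s)\|\,ds.
\]
Lemma~\ref{lem:gron} and \eqref{eq:small} give $\|p(0)\|\le\|\xi-\xi'\|/2$. The map $T(\xi):=\xi+x-h(\zeta+\Psi\xi)$ satisfies $T(\xi)-T(\xi')=-\Pi p(0)$ and $\|T(0)\|\le\sigma/2$. It is thus a contraction of the ball $\{\|\xi\|\le\sigma\}$ into itself. At its fixed point, $x=h(\zeta+\Psi\xi)$.
\end{proof}

We next bound the failure of $h$ to be affine, using the same weighted energy that appears in $G_t$.

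\begin{lemma}\label{lem:affine}
Let $\zeta_0,\zeta_1\in\cK$ and $\lambda\in[0,1]$. Set $\zeta_\lambda:=(1-\lambda)\zeta_0+\lambda\zeta_1$ and $E:=w*\|\zeta_1-\zeta_0\|^2$. Then
\[
\|h(\zeta_\lambda)-(1-\lambda)h(\zeta_0)-\lambda h(\zeta_1)\|\le9\kappa\eta\,\lambda(1-\lambda)E(0).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:w2}, we have $E(t-s)\le4E(t)$ for $s\in[0,1]$, and $\int_0^1\|(\zeta_1-\zeta_0)(t-s)\|^2ds\le4E(t)$. Let $z_i:=H(\zeta_i)$ for $i=0,1$, and $p:=\Gamma(r(z_1)-r(z_0))$, so that $z_1-z_0=\zeta_1-\zeta_0+p$. By \eqref{eq:Gamma} and the Cauchy--Schwarz inequality,
\[
\|p(t)\|\le2\kappa\eta E(t)^{1/2}+\kappa\eta\int_0^1\|p(t-s)\|\,ds.
\]
Lemma~\ref{lem:gron} gives $\|p\|\le4\kappa\eta E^{1/2}\le E^{1/2}/2$. Hence $\int_0^1\|p(t-s)\|^2ds\le E(t)$, and the triangle inequality in $L^2[0,1]$ yields
\begin{equation}\label{eq:nine}
\int_0^1\|(z_1-z_0)(t-s)\|^2ds\le9E(t).
\end{equation}

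The function $\bar z:=(1-\lambda)z_0+\lambda z_1$ takes values in $Z$. Let $e:=(1-\lambda)r(z_0)+\lambda r(z_1)-r(\bar z)$. Taylor's formula at $\bar z(t)$ and \eqref{eq:eta} give $\|e\|\le\frac\eta2\lambda(1-\lambda)\|z_1-z_0\|^2$ pointwise. Moreover,
\[
H(\zeta_\lambda)-\bar z=\Gamma\bigl(r(H(\zeta_\lambda))-r(\bar z)\bigr)-\Gamma e.
\]
By \eqref{eq:nine}, the function $d(t):=\|H(\zeta_\lambda)(t)-\bar z(t)\|$ therefore satisfies
\[
d(t)\le\tfrac92\kappa\eta\,\lambda(1-\lambda)E(t)+\kappa\eta\int_0^1d(t-s)\,ds.
\]
We apply Lemma~\ref{lem:gron} again and set $t=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) We use the notation of Lemma~\ref{lem:affine}, and let $\sigma:=18\kappa\eta\lambda(1-\lambda)E(0)$. Since $E(0)\le8R^2$, \eqref{eq:small} gives $\sigma\le1$. Convexity of $g$ and the identity
\[
\|\zeta_\lambda\|^2=(1-\lambda)\|\zeta_0\|^2+\lambda\|\zeta_1\|^2-\lambda(1-\lambda)\|\zeta_1-\zeta_0\|^2
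\]
show that
\[
G_t(\zeta_\lambda)+\varepsilon\lambda(1-\lambda)E(t)\le(1-\lambda)G_t(\zeta_0)+\lambda G_t(\zeta_1)\le1-\varepsilon.
\]
By \eqref{eq:w}, $E(t)\ge w(t)E(0)$. So the second term on the left is at least $c\sigma w(t)$, by the choice of $\varepsilon$. Lemma~\ref{lem:affine} places the point $(1-\lambda)h(\zeta_0)+\lambda h(\zeta_1)$ within $\sigma/2$ of $h(\zeta_\lambda)$. Lemma~\ref{lem:open} now provides $\zeta'\in\cK$ with
\begin{equation}\label{eq:comb}
h(\zeta')=(1-\lambda)h(\zeta_0)+\lambda h(\zeta_1),\qquad G_t(\zeta')\le(1-\lambda)G_t(\zeta_0)+\lambda G_t(\zeta_1).
\end{equation}
Thus, $X$ is convex. Lemma~\ref{lem:open} with $\zeta=0$ and $\sigma=1/(2c)$ shows that $X$ contains the ball of radius $1/(4c)$ about $h(0)$. Since $\|h(0)\|\le\kappa\eta\le1/(36c)$, part (i) follows.

(ii) Fix $x_0\in X^\circ$. We can write $x_0=(1-\lambda)h(0)+\lambda h(\zeta_1)$ with $\zeta_1\in\cK$ and $0\le\lambda<1$. By \eqref{eq:comb}, $x_0=h(\zeta)$ for some $\zeta\in\cK$ with $\max_tG_t(\zeta)<1-\varepsilon$. Let $z:=H(\zeta)$. By \eqref{eq:inZ}, $z(t)\in Z^\circ$ for all $t$. Every shift of $\zeta$ satisfies the same strict inequality, so Lemma~\ref{lem:open} gives $\Pi z(t)=h(\zeta(\cdot+t))\in X^\circ$. As $z$ is continuous and periodic, there is $\mu>0$ such that $z(t)+p\in Z$ and $\Pi(z(t)+p)\in X^\circ$ for all $t$ and all $\|p\|\le\mu$.

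Let $a,b\in\RR^n$ satisfy $\|a\|+\|b\|\le\mu/(2\kappa)$. For measurable $p:[0,1]\to\RR^{n+m}$ with $\sup\|p\|\le\mu$, let $e:=r(z+p)-r(z)$ on $[0,1]$ and $e:=0$ elsewhere. Define
\[
(\mathcal Tp)(t):=(\Gamma e)(t)+\Lambda(t)a+\Lambda(t-1)\bigl(b-\Pi(\Gamma e)(1)\bigr),\qquad t\in[0,1].
\]
In the supremum norm, $\mathcal T$ has Lipschitz constant at most $(\kappa+\kappa^2)\eta\le1/2$, and $\|\mathcal T0\|_\infty\le\mu/2$. Hence it has a fixed point $p$ with $\sup\|p\|\le\mu$. By \eqref{eq:Gamma}, $z+p$ is a trajectory of \eqref{eq:sys} from $\Pi z(0)+a$ to $\Pi z(1)+b$. It is admissible, and its state stays in $X^\circ$. The same construction applies on $[k-1,k]$.

Now let $y,y'$ be within $\mu/(2\kappa)$ of $x_0$. We steer from $y$ to $\Pi z(1)$, follow $z$ until time $k-1$, and then steer to $y'$, using $\Pi z(k)=x_0$. Therefore, mutual accessibility by admissible trajectories through $X^\circ$ is an equivalence relation on $X^\circ$ with open classes. Since $X^\circ$ is connected, there is only one class.

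(iii) Let $\tau:=\eta+1/k$. All implied constants below depend only on $(A,B,Z)$. Fix $y\in Y^\circ$, and let $z$ be the trajectory through $y$ given by (P). Set $\zeta^0:=z-\Gamma r(z)$ if $z$ is a trajectory of \eqref{eq:sys}, and $\zeta^0:=z$ otherwise. Then $\zeta^0$ is a trajectory of \eqref{eq:lin}, and for $i=0$,
\begin{equation}\label{eq:approx}
g(\zeta^i(t))\le1+O(\tau)\ \text{ for almost all }t,\qquad\|\Pi\zeta^i(0)-y\|=O(\tau).
\end{equation}
We modify $\zeta^0$ three times, preserving \eqref{eq:approx}.

First, let $\zeta^1(t):=(1-t/k)\zeta^0(t)+(t/k)\zeta^0(t-k)$ on $[0,k)$, and extend it periodically. Its state part is continuous and equals $\Pi\zeta^0(0)$ at $t=0$. Since $g$ is convex, \eqref{eq:approx} holds for $i=1$. Also, $\frac d{dt}\Pi\zeta^1=F\zeta^1+e$, where $e$ is periodic and
\[
e(t)=\frac{\Pi\zeta^0(t-k)-\Pi\zeta^0(t)}k=O(1/k),\qquad t\in[0,k).
\]
Second, let $\zeta^2:=\zeta^1-\Gamma e$. By \eqref{eq:Gamma}, this is a $k$-periodic trajectory of \eqref{eq:lin} that satisfies \eqref{eq:approx}. Its state part is Lipschitz with constant $O(1)$. Third, let $\zeta^3:=J*\zeta^2\in\cL$. Jensen's inequality and \eqref{eq:J} give \eqref{eq:approx} for $i=3$.

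Since $\varepsilon=O(\eta)$ and $\int_0^kw\le2$, there is $C_1=C_1(A,B,Z)>0$ with $G_t(\zeta^3)\le1+C_1\tau$ for all $t$. The function $G_t$ is convex and vanishes at $0$, so
\[
\zeta^4:=\frac{1-\varepsilon}{1+C_1\tau}\,\zeta^3\in\cK,\qquad\|h(\zeta^4)-y\|\le\kappa\eta+\|\Pi\zeta^4(0)-y\|\le C_2\tau,
\]
with $C_2=C_2(A,B,Z)$. By part (i), $y\in X+5cC_2\tau X=(1+5cC_2\tau)X$. Taking closures completes the proof.
\end{proof}

\begin{remark}
The space $\cL$ has dimension $m(4k^2+1)$, and the iteration in Step~3 converges geometrically. For a linear system, we take $\eta=\varepsilon=0$, and $h$ is linear. If, in addition, $Z$ is a polytope, then each facet of $Z$ requires one trigonometric polynomial to be nonnegative. By the Fej\'er--Riesz theorem, $X$ is then a projection of the feasible set of a semidefinite program. Our construction is computationally heavier than that of \cite{HS}, and the constants in \eqref{eq:const} are conservative.
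\end{remark}

The smallness assumption holds automatically near an equilibrium.

\begin{corollary}\label{cor:local}
Let $f$ be $C^{1,1}$ near the origin, with $f(0,0)=0$ and controllable linearization. Let $Z$ be a convex body with $0\in Z^\circ$. There are $\delta_0,C'>0$ such that, for every $\delta\in(0,\delta_0]$, some convex body $X_\delta\subset\delta\Pi Z$ with $0\in X_\delta^\circ$ is IBC under $\delta Z$, and every region that is IBC under $\delta Z$ lies in $(1+C'\delta)X_\delta$. If $f$ is $C^3$ and $D^2f(0,0)=0$, then $C'\delta$ can be replaced by $C'\delta^2$.
\end{corollary}
\begin{proof}
Take $F=Df(0,0)$. Dividing states and inputs by $\delta$ turns the constraint set into $Z$ and the remainder into $\delta^{-1}r(\delta z)$. This remainder satisfies \eqref{eq:eta} with $\eta=O(\delta)$, and with $\eta=O(\delta^2)$ in the second case. Apply Theorem~\ref{thm:main} with $k=\lceil\delta^{-1}\rceil$ or $k=\lceil\delta^{-2}\rceil$, respectively.
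\end{proof}

Theorem~\ref{thm:main} also shows how to correct a region designed for the linear part, such as a polytope from \cite{HS}.

\begin{corollary}
Let $(A,B)$ be controllable. Let $P$ be a convex body with $0\in P^\circ$ that is IBC for \eqref{eq:lin} under $Z:=P\times\{\|u\|\le M\}$, where $M>0$. If $r$ satisfies \eqref{eq:eta} with $0<\eta\le\eta_0$, then some convex body $X$ is IBC under $Z$ for \eqref{eq:sys} and satisfies $X\subset P\subset(1+2C\eta)X$.
\end{corollary}
\begin{proof}
Take $k\ge\max\{k_0,1/\eta\}$ and $Y=P$ in Theorem~\ref{thm:main}.
\end{proof}

We now determine which shapes a given linear part guarantees. Let $\cF(A,B)$ be the class of systems that are $C^{1,1}$ near the origin, with $f(0,0)=0$ and $Df(0,0)=[A\ \ B]$.

\begin{theorem}\label{thm:shapes}
Let $(A,B)$ be any pair with $\operatorname{rank}B=m\ge1$.
\begin{enumerate}[(i)]
\item Every system in $\cF(A,B)$ has a convex IBC region with $0$ in its interior if and only if $(A,B)$ is controllable.
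\item The linear system \eqref{eq:lin} has an IBC polytope if and only if $(A,B)$ is controllable and $\cO+\cB=\RR^n$.
\item Every system in $\cF(A,B)$ has an IBC polytope with $0$ in its interior if and only if $(A,B)$ is controllable and $m\ge n-1$. In fact, if $m\le n-2$, then for every nonzero $v\in\cB^\perp$, the system $\dot x=Ax+Bu+\|Qx\|^2v$ has no IBC polytope at all.
\end{enumerate}
\end{theorem}
\begin{proof}
If $(A,B)$ is not controllable, there is a nonzero complex row vector $\ell$ with $\ell A=\lambda\ell$ and $\ell B=0$. Along trajectories of \eqref{eq:lin}, $|\ell x(t)|=\ee^{t\operatorname{Re}\lambda}|\ell x(0)|$. So $|\ell x|$ would be constant on the interior of an IBC region, which is impossible. Controllability is therefore necessary in all three parts, and (i) follows from Corollary~\ref{cor:local}.

Sufficiency in (ii) is \cite[Theorem~4.4]{HS}. Conversely, let $X$ be an IBC polytope for \eqref{eq:lin}. By Lemma~\ref{lem:tan}(ii), all vertices of $QX$ lie in the subspace $Q\cO$. Since $QX$ has interior in $\cB^\perp$, we get $Q\cO=\cB^\perp$, that is, $\cO+\cB=\RR^n$.

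For (iii), let $m\le n-2$, and suppose that the stated system has an IBC polytope $X$. The facet normals of $QX$ span $\cB^\perp$, so one of them satisfies $\nu\cdot v\ne0$. The corresponding facet has dimension $n-m-1\ge1$ and equals $QX(\nu)$. Hence $X(\nu)$ contains a segment on which $Qx$ is not constant. Along this segment, $\nu\cdot Ax+(\nu\cdot v)\|Qx\|^2$ is a polynomial of degree exactly two. By Lemma~\ref{lem:tan}(i), it vanishes identically, a contradiction. The polytopes for $m\ge n-1$ are constructed in the appendix.
\end{proof}

We close the section with two examples that show the limits of Corollary~\ref{cor:local}.

\begin{example}[The order of the loss is optimal]
Consider
\[
\dot x_1=u_1,\qquad\dot x_2=-x_2+u_2+x_1^2,
\]
with $Z=\{|x_1|,|u_1|,|u_2|\le1,\ |x_2|\le2\}$ and $0<\delta\le1$. Suppose that $X$ is convex and IBC under $\delta Z$, and that $\gamma X$, with $\gamma>0$, contains all regions that are IBC under $\delta Z$. We claim that $\gamma\ge1+\delta/4$.

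Rescale so that the constraint set is $Z$ and the quadratic term is $\delta x_1^2$. For $|a|,|b|<1$, the state $(a,b+\delta a^2)$ and the input $(0,b)$ form an equilibrium in $Z^\circ$ with controllable linearization. By Corollary~\ref{cor:local}, this state lies in a region that is IBC under $Z$. Hence $\gamma X$ contains $(\pm1,1+\delta)$, and by convexity it contains $(0,1+\delta)$. On the other hand, along a trajectory given by (P),
\[
x_2(0)=\int_0^\infty\ee^{-s}\bigl(u_2(-s)+\delta x_1(-s)^2\bigr)ds\le1+\delta\int_0^\infty\ee^{-s}\min\{1,|x_1(0)|+s\}^2ds.
\]
By continuity, this inequality between $x_1$ and $x_2$ holds on all of $X$. For $x_1=0$, the last integral is $2-4/\ee<0.53$. Thus $\gamma\ge(1+\delta)/(1+0.53\delta)\ge1+\delta/4$. \demo
\end{example}

\begin{example}[Small-time local controllability is not enough]
Consider
\[
\dot x_1=u,\qquad\dot x_2=x_1,\qquad\dot x_3=x_1^3+x_2^2+x_3^2.
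\]
Without the last term, this is a classical example in local controllability \cite{Su83}. The substitution $t=T\tau$, $x=(T\xi_1,T^2\xi_2,T^4\xi_3)$ gives
\[
\xi_1'=u,\qquad\xi_2'=\xi_1,\qquad\xi_3'=\xi_1^3+T\xi_2^2+T^5\xi_3^2.
\]
For $T=0$ and any $a>0$, the input $u=a\cos2\pi\tau$ takes the origin back to itself at $\tau=1$. To first order, a variation $\varphi$ of $\xi_1$ with $\varphi(0)=0$ moves the endpoint by $(\varphi(1),\int_0^1\varphi,3\int_0^1\xi_1^2\varphi)$, and this linear map is onto $\RR^3$. By the implicit function theorem, for every small $T>0$, any two states close enough to the origin can be joined in time $T$ with $|u|\le2a$. So the system is small-time locally controllable, even with arbitrarily small inputs.

Nevertheless, it has no convex IBC region $X$ with $0\in X^\circ$. Suppose otherwise, and let $X_p:=X((0,p,1))$ for $p\in\RR$. On $X_p$, we have $px_2+x_3>0$, and so Lemma~\ref{lem:tan}(i) gives
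\[
x_1(x_1^2+p)=-(x_2^2+x_3^2)<0.
\]
Thus, $x_1$ has a constant nonzero sign on the convex set $X_p$. If $p_j\to p$ and $x^j\in X_{p_j}$, then every accumulation point of $(x^j)$ lies in $X_p$. By compactness of $X$, the two sets of $p$ on which the sign is positive or negative are therefore closed, and they partition $\RR$. But the sign is negative for $p\ge0$ and positive for $p<-\max_Xx_1^2$. This contradicts the connectedness of $\RR$. \demo
\end{example}

\section{Applications to Robotics}\label{sec:rob}

We illustrate the results on two models outside the scope of \cite{HS}. The discussion is analytical, and we report no experiments. We denote the gravitational acceleration by $g_0$.

\subsection{Quadrotors with Attitude Lag}

The safe speed profiles for quadrotors in \cite{HS} treat the attitude loop as instantaneous. If we keep a first-order lag with time constant $T_a>0$, the motion along one horizontal axis becomes
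\[
\dot q=v,\qquad\dot v=g_0\tan\theta,\qquad\dot\theta=(u-\theta)/T_a,
\]
where $|\theta|<\pi/2$ and $u$ is the commanded pitch. This model has no IBC polytope. Indeed, by Lemma~\ref{lem:tan}(ii), all vertices of its projection onto the $(q,v)$-plane would lie on the line $v=0$.

The linearization is controllable, however, and the right-hand side is smooth and odd. Let $Z$ be any box of limits on position, speed, pitch and commanded pitch, with $0\in Z^\circ$. For small $\delta$, Corollary~\ref{cor:local} gives an IBC region under $\delta Z$ that is maximal up to $1+O(\delta^2)$. This region is convex in the physical coordinates, so the safe speeds at a given position and pitch form an interval.

\subsection{Underactuated Robots}

After a change of input, the ball and beam is described by
\[
\dot x_1=x_2,\qquad\dot x_2=b\,(x_1x_4^2-g_0\sin x_3),\qquad\dot x_3=x_4,\qquad\dot x_4=u,
\]
with $b>0$. It cannot be linearized exactly by static feedback and a change of coordinates \cite{HSK}. It also has no IBC polytope, since all vertices of the projection onto the $(x_1,x_2,x_3)$-space would have $x_2=0$. Its linearization is a chain of four integrators, and its right-hand side is smooth and odd. Hence, for any convex body $Z$ with $0\in Z^\circ$ and all small $\delta$, Algorithm~\ref{alg} again gives a convex IBC region under $\delta Z$ that is maximal up to $1+O(\delta^2)$.

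\section{Conclusions}\label{sec:con}

We constructed convex IBC regions for all controllable linear systems and their small $C^{1,1}$ perturbations, under compact convex constraints with the origin in their interior. As the resolution grows, the loss in size becomes at most proportional to the perturbation, and this order cannot be improved. We also characterized the linear parts for which polytopes suffice, both without and with higher-order terms. We do not know whether convex IBC regions still exist near every equilibrium with controllable linearization when the system is only $C^1$.

\section*{Appendix}

\textbf{Continuation of the Proof of Theorem~\ref{thm:shapes}:}
Let $(A,B)$ be controllable with $m\ge n-1$, and let $f\in\cF(A,B)$. If $m=n$, the implicit function theorem solves $f(x,u)=v$ for $u$ whenever $x$ and $v$ are small. The system can then follow any segment near the origin at low speed, so every sufficiently small polytope around the origin is IBC.

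Let $m=n-1$. As in \cite{HC15b,HS}, we place the extreme vertices at equilibria. Let $\nu$ be a unit normal to $\cB$. By controllability, $\cB$ is not $A$-invariant, so $A\cB+\cB=\RR^n$. Hence the map $(x,u)\mapsto(Ax+Bu,\nu\cdot x)$ is onto $\RR^{n+1}$. The implicit function theorem gives a $C^1$ curve $(\bar x(s),\bar u(s))$ through the origin with
\[
f(\bar x(s),\bar u(s))=0,\qquad\nu\cdot\bar x(s)=s.
\]
Divide $x$, $u$ and $s$ by a small $\delta$, and keep the same notation. As $\delta\to0$, the derivative $\bar x'$ converges uniformly on $[-1,1]$ to a constant vector $o$ with $\nu\cdot o=1$, and $\bar u$ stays bounded. The Lipschitz constant of $r$ on any fixed ball tends to zero. For small $\delta$, all equilibria with $|s|\le1$ have controllable linearizations.

Fix an $(n-1)$-dimensional polytope $P_0\subset\cB$ with $0$ in its relative interior, and let
\[
P:=\conv\bigl(P_0\cup\{\bar x(1),\bar x(-1)\}\bigr).
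\]
We claim that there are $c_1,c_2>0$, independent of small $\delta$, such that $\|\bar x'\|\le c_2$ and, for $|s|\le1$,
\begin{equation}\label{eq:P}
\begin{aligned}
\|x-\bar x(s)\|\le c_1(1-|s|)\ &\Longrightarrow\ x\in P,\\
x\in P,\ \nu\cdot x=s\ &\Longrightarrow\ \|x-\bar x(s)\|\le c_2(1-|s|).
\end{aligned}
\end{equation}
We check this for $s\ge0$; the other case is the same. Since $P$ tends to $\conv(P_0\cup\{\pm o\})$, it contains a fixed ball about $0$, of radius $2c_1$ say. It therefore contains the ball of radius $2c_1(1-s)$ about $s\bar x(1)$. The function $\bar x(s)-s\bar x(1)$ vanishes at $s=1$, and for small $\delta$ its derivative has norm at most $c_1$. This proves the first implication. If $x\in P$ and $\nu\cdot x=s$, then $\bar x(1)$ has weight at least $s$ in a representation of $x$ as a convex combination. So $\|x-\bar x(1)\|\le(1-s)\operatorname{diam}P$, and the second implication follows because $\bar x'$ is bounded.

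Choose $\theta>0$ with $\theta c_2\le c_1$ and $\theta(1+c_2)\le1/2$, and then $K>0$ with $\|A\|\le\theta K/2$. For $x\in P$, let $s:=\nu\cdot x$ and $y:=x-\bar x(s)\in\cB$. We apply the bounded feedback
\[
u=\bar u(s)-K(B^TB)^{-1}B^Ty.
\]
Subtracting $f(\bar x(s),\bar u(s))=0$, we obtain, for sufficiently small $\delta$,
\[
\dot x=-Ky+d,\qquad\|d\|\le\theta K\|y\|.
\]
Equivalently, $\dot x=K(p-x)$, where $p:=\bar x(s)+d/K$ lies in $P$ by \eqref{eq:P}. As long as the state is in $P$, it follows that $x(t)\in\ee^{-Kt}x(0)+(1-\ee^{-Kt})P$. So a solution that starts in $P^\circ$ stays in $P^\circ$ for all $t\ge0$.

Along this solution, $\dot s=\nu\cdot d$ and $\dot y=-Ky+d-(\nu\cdot d)\bar x'(s)$. Hence $\|y(t)\|\le\ee^{-Kt/2}\|y(0)\|$, and
\[
\int_0^\infty|\dot s|\,dt\le2\theta\|y(0)\|\le2\theta c_2(1-|s(0)|)<1-|s(0)|.
\]
The state therefore converges to a point of the arc $\{\bar x(s):|s|<1\}\subset P^\circ$.

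By Corollary~\ref{cor:local}, each point $\bar x(s)$ of this arc is interior to an IBC region contained in $P^\circ$, with inputs within distance $1$ of $\bar u(s)$. Since the arc is connected, the interiors of these regions form an open set $N$ whose points are mutually accessible through $P^\circ$, with a common input bound. We have shown that every point of $P^\circ$ reaches $N$ in finite time through $P^\circ$. The same argument applies to $-f$, with the same curve and polytope, so every point of $P^\circ$ is also reached from $N$. All the inputs used are uniformly bounded, and hence $P$ is IBC. \qed

\end{document}
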